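\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{To Sense or To Replay: Protocol-Independent Sensing Bounds for Random Access with Addressed Acknowledgements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether carrier sensing is worth its time is usually decided by comparing Aloha with Carrier Sense Multiple Access (CSMA). In this paper the comparison is made over all protocols. The setting is a synchronized collision channel with $n$ buffered nodes, symmetric Poisson arrivals of known rate, shared randomness, and broadcast acknowledgements that name the successful node. A protocol called Replay is proposed, in which each success prompts a repetition of the slots in which the winner had collided. Replay never distinguishes an idle slot from a collision. Yet its mean queueing delay stays bounded as $n\to\infty$ at every load below $0.4659$ packets per slot, against $1/e$ for Aloha. A lower bound on the delay of arbitrary protocols is then derived. Suppose that sensing precedes every transmission opportunity and lasts a fraction $\sigma$ of a failed transmission. If $\sigma>0.4308$, there is an interval of loads on which sensing-free Replay has bounded delay while every sensing-based protocol has delay $\Omega(n)$. If $\sigma\le0.15$, there is an interval on which a sensing-based protocol has bounded delay while every sensing-free protocol has delay $\Omega(n)$. Both thresholds apply to connection-free and to connection-based access.
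\end{abstract}

\section{Introduction}\label{sec1}

Large networks of machine-type devices rely on random access, and their designer must decide whether nodes should sense the channel. Sensing shortens an unused transmission opportunity, but it lengthens every opportunity that is used. For Aloha \cite{abramson} and Carrier Sense Multiple Access (CSMA) \cite{kt} the balance is known. Take the length of a failed transmission as the unit of time. Then CSMA has the higher maximum throughput when the sensing time $\sigma$ is below $e^{1/e}-1\approx0.4447$ \cite{dai,gao}. Zhao and Dai \cite{zd} carried this comparison over to the mean queueing delay. Using a head-of-line packet model and optimizing the initial transmission probability, they found that the corresponding bound on $\sigma$ can be much larger.

These bounds compare two particular protocols. They do not tell how much of the gain is due to sensing, and how much to the weakness of Aloha. Even without sensing, the receiver broadcasts an acknowledgement (ACK) after each success, and an ACK normally says whom it acknowledges. Aloha ignores the ACKs of other nodes. To learn what sensing itself is worth, one needs good protocols that do without it, and limits that hold for every protocol. Let us first review what is known about both.

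\subsection{Limits of Random Access}\label{sec1-1}

\subsubsection{Sensing-Free Access}

Suppose that a node learns only the outcomes of its own attempts. With synchronized clocks, constant expected delay is achievable at every load below $1/e$ \cite{gmps}, although no backoff protocol is stable for an infinite population \cite{gl}. Suppose next that all nodes learn whether each slot was successful. This success/no-success feedback was studied in \cite{mb}. Tsybakov and Beloyarov \cite{tb} raised the achievable rate from $0.329$ to $1/e$, and Foss, Hajek and Turlikov \cite{fht} obtained the same rate with doubly randomized protocols. Constant throughput under adversarial arrivals was achieved in \cite{bkkp}. These protocols do not use the address in an ACK. We know of no published rate above $1/e$, with or without addresses, for an infinite population that cannot distinguish idle slots from collisions.

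\subsubsection{Sensing-Based Access}

When idle slots and collisions can be distinguished and have equal lengths, tree algorithms reach $0.43$ \cite{cap}, and first-come first-served splitting with its refinements reaches $0.4878$ \cite{gallager,mh}. For an infinite population, upper bounds of $0.673$, $0.587$ and $0.568$ are given in \cite{molle}, \cite{mt} and \cite{tl}; see also \cite{humblet}. These are not stability limits for $n$ buffered nodes, which can carry any load below one with delay $O(n)$ \cite{ot}. For such a network the relevant question is at which loads the delay can be kept bounded as $n$ grows.

\subsection{Our Contributions}\label{sec1-2}

We keep the collision receiver and the timing of \cite{zd}, including a sensing period before every transmission opportunity of a sensing-based network. We assume symmetric Poisson arrivals of known rate, shared randomness, and addressed ACKs heard by all nodes. The delay is minimized over all protocols.

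The main result is that addressed ACKs recover most of the known advantage of distinguishing idle slots from collisions. When a node succeeds, everyone can work out in which earlier slots it had transmitted. Those slots were collisions, and each has now lost a contender, so they are worth repeating. The resulting protocol, Replay, has bounded delay at every load below
\begin{equation}
\max_{x>0}\frac{1-e^{-x}}{x+e^{-x}}=0.4659\ldots
\label{eq:headline}
\end{equation}
packets per slot (Theorem \ref{th:ach}). This is more than $26\%$ above $1/e$, and more than $95\%$ of $0.4878$. The receiver stores no signals and cancels no interference.

We then give explicit loads above which every protocol has delay $\Omega(n)$, even with dummy packets and arbitrary headers (Theorem \ref{th:con}). Together, the two results give sensing bounds that do not depend on the protocol (Theorem \ref{th:main}). Sensing strictly raises the supremum of the loads with bounded delay if $\sigma\le0.15$. It strictly lowers it if $\sigma>0.4308$, a range that includes the break-even point of Aloha and CSMA. The range between these two values is left open.

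Three ideas are borrowed. Replay is analyzed like the peeling decoder of LT codes \cite{luby}, which also underlies random access with interference cancellation \cite{liva,sp}. Its leftover packets are removed by a hierarchy of windows in the manner of \cite{gmps}. The lower bound adapts the balance between delivered packets and resolved traffic of Mikhailov and Tsybakov \cite{mt}, with a genie as in \cite{molle}. The adaptation covers buffered nodes, unequal slot lengths and dummy packets. For equal slot lengths it does not improve the constant of \cite{mt}.

Section \ref{sec2} gives the model. Section \ref{sec3} describes and analyzes Replay for one batch of packets. Section \ref{sec4} bounds the minimum mean queueing delay, and Section \ref{sec5} derives the sensing bounds and evaluates them with 5G parameters. Section \ref{sec6} concludes. As in \cite{zd}, the superscripts $A$ and $C$ refer to sensing-free and sensing-based access.

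\section{System Model}\label{sec2}

There are $n$ nodes with infinite buffers, initially empty, and one receiver. Packets arrive at the nodes in independent Poisson processes of rate $\lambda/n$. Time is divided into consecutive \emph{rounds}, and at the start of a round each node decides whether to transmit. A round with no transmitter is \emph{idle} and lasts $\tau_I$. A round with two or more is a \emph{collision} and lasts $\tau_F$. A round with exactly one is a \emph{success} and lasts $\tau_S$. Its packet is delivered, and all nodes receive an ACK naming the sender, whom we call the \emph{winner}. Throughout,
\begin{equation}
0<\tau_I\le\tau_F\le\tau_S,\qquad s=\tau_I/\tau_F .
\end{equation}

A \emph{protocol} is any rule by which each node decides from its own arrival times, the feedback so far, and private and shared random bits. The rule may depend on the node, on $n$, on $\lambda$ and on the round lengths. A node may send a dummy packet. It may also put any information in its packet, and the ACK may repeat that information.

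\subsection{Minimum Mean Queueing Delay}\label{sec2-1}

Let $Q(t)$ be the number of undelivered packets at time $t$. In line with Little's law, the mean queueing delay is
\begin{equation}
\overline T=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\E Q(u)\,du .
\label{eq:delay}
\end{equation}
It does not depend on the order in which a node sends its packets. Let $\overline T_{\min}$ be the infimum of $\overline T$ over all protocols. The \emph{bounded-delay throughput} is
\begin{equation}
\lambda^\ast=\sup\Bigl\{\lambda:\limsup_{n\to\infty}\overline T_{\min}<\infty\Bigr\}.
\end{equation}

\subsection{Round Lengths With and Without Sensing}\label{sec2-2}

Let a failed transmission take one unit of time and a successful one $\tau\ge1$ units, overheads included. Connection-free access has $\tau=1$. In connection-based access only a request can collide, and $\tau$ includes the data that follows it.

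Without sensing, a silent node cannot distinguish an idle round from a collision, and
\begin{equation}
(\tau_I,\tau_F,\tau_S)=(1,\,1,\,\tau).
\label{eq:free}
\end{equation}
With sensing, every round includes a sensing period $\sigma>0$, all nodes learn the type of each round, and
\begin{equation}
(\tau_I,\tau_F,\tau_S)=(\sigma,\,1+\sigma,\,\tau+\sigma).
\label{eq:sense}
\end{equation}

\subsection{Sensing Bounds}\label{sec2-3}

In this notation, the maximum throughput of Aloha and CSMA given in \cite{zd} satisfies
\begin{equation}
\frac1{\lambda_{\max}}=\tau_S+\tau_F\min_{g>0}\frac{s+e^g-1-g}{g}.
\label{eq:aloha}
\end{equation}
Its values under (\ref{eq:free}) and (\ref{eq:sense}) agree at $\sigma=e^{1/e}-1$. We will compare $\lambda^{\ast,A}$ and $\lambda^{\ast,C}$ instead. We also consider the delay-optimal sensing bound of \cite{zd}, now with both delays minimized over all protocols:
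\begin{equation}
\tilde\sigma^\ast=\sup\{\sigma:\overline T^C_{\min}\le\overline T^A_{\min}<\infty\},
\end{equation}
where $\sup\emptyset=0$.

\section{Replay of Collided Groups}\label{sec3}

This section treats one batch of $N$ \emph{active} nodes, each with one packet. The nodes know only a nominal batch size $M$. Fix $\epsilon\in(0,1/2)$, and let $x=x(s)$ be the positive root of
\begin{equation}
e^x=1+x+s .
\label{eq:x}
\end{equation}
In terms of the Lambert W function, $x(s)=-\mathbb W_{-1}(-e^{-1-s})-1-s$. It increases with $s$, and
\[
x(s)\le x_1:=x(1)=1.14619\ldots
\]

The procedure is Algorithm \ref{alg1}. All nodes can run it, because the groups are drawn from shared randomness and the list changes only through Step 1 and the ACKs.\footnote{Shared randomness can be replaced by a header. Each node draws its own memberships and lists in its packet the probes in which it took part, and the ACK repeats the list. The length of this list is bounded independently of $n$.}

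\begin{algorithm}[t]
\caption{Replay}\label{alg1}
\small
Start with $d=0$ and an empty list $\mathcal L$. Repeat the following, once per round, until $d=\lceil(1-\epsilon)M\rceil$ or $\lceil M^{5/4}\rceil$ rounds have been used.

\smallskip
\textbf{Step 1:} If $\mathcal L$ is empty, create a new group $g$ that contains each of the $n$ nodes independently with probability $x/(M-d)$. This round is a \emph{probe}. Otherwise remove the first group $g$ from $\mathcal L$. This round is a \emph{replay}.

\smallskip
\textbf{Step 2:} The active members of $g$ transmit.

\smallskip
\textbf{Step 3:} If an ACK names node $v$, then $v$ becomes inactive and $d$ increases by one. Every group other than $g$ that contains $v$ and is not in $\mathcal L$ is appended to $\mathcal L$, in order of creation.
\end{algorithm}

\subsection{State Characterization of Groups}\label{sec3-1}

The \emph{size} of a group is its number of active members.

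\begin{lemma}\label{le:cost}
Between rounds, every group of size one is in $\mathcal L$. The rounds given to a group of initial size $k$ last at most $c(k)$ in total, where $c(0)=\tau_I$ and $c(k)=\tau_S+(k-1)\tau_F$ for $k\ge1$.
\end{lemma}

\begin{proof}
Just after a group is used, its size is zero or at least two. It returns to $\mathcal L$ exactly when it next loses a member. This proves the first claim. It also shows that the sizes at successive uses strictly decrease. A group of initial size $k\ge1$ therefore causes at most $k-1$ collisions. A use at size one or zero is its last, and takes at most $\tau_S$.
\end{proof}

\begin{lemma}\label{le:unif}
Condition on the sizes of all groups up to the present, on the winners, and on the groups to which the winners belonged. Then the active parts of the groups are independent uniform subsets, of the given sizes, of the $R$ active nodes. In particular, at the next success, each non-transmitting group of size $k$ loses a member independently with probability $k/R$.
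\end{lemma}

\begin{proof}
Use induction on the rounds. A probe adds an independent subset, which is uniform given its size. The conditioning determines the group used and the type of the round, so a round without success reveals nothing more. At a success, the winner $v$ is determined by the transmitting group alone, and is thus independent of the other groups. Given whether it contains $v$, each of them is uniform on the remaining nodes, and they remain independent.
\end{proof}

\subsection{Time to Serve a Batch}\label{sec3-2}

A probe has approximately a Poisson number of active members, with mean $x$. If every nonempty group delivered a packet, then by Lemma \ref{le:cost} the time per packet would be at most
\begin{equation}
\tau_S+\frac{\tau_Ie^{-x}+\tau_F(x-1+e^{-x})}{1-e^{-x}}=\tau_S+\tau_Fx=:\frac1{\lambda_R}.
\label{eq:rate}
\end{equation}
The equality uses (\ref{eq:x}), which is also the condition for $x$ to minimize the left side. For unit round lengths, $\lambda_R$ is (\ref{eq:headline}).

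The difficulty is that a group is \emph{wasted} if its last member succeeds through another group. Each success can trigger several replays, and a large cascade of them would waste a positive fraction of the groups. Appendix \ref{apA} shows that the cascades stay subcritical, which gives the following result.

\begin{proposition}\label{pr:batch}
Run Algorithm \ref{alg1} without its limit on the number of rounds, with $|N-M|\le M^{3/4}$. As $M\to\infty$, its expected duration is at most $(1+\epsilon+o(1))M/\lambda_R$, uniformly in $N$ and $n$.
\end{proposition}

The rate $\lambda_R$ exceeds (\ref{eq:aloha}) for every $s$, so Replay also improves on CSMA when sensing is available. Indeed, the minimum over $g$ of $s+e^g-1-g-xg$ is $s+x-(1+x)\ln(1+x)$. This is positive because $s>x^2/2>(1+x)\ln(1+x)-x$.

\section{Minimum Mean Queueing Delay Over All Protocols}\label{sec4}

\subsection{Loads With Bounded Delay}\label{sec4-1}

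To obtain a full protocol, we collect arrivals into batches whose mean size does not depend on $n$. The batches are served in order by Algorithm \ref{alg1}, and a small share of the rounds is reserved for the packets it leaves behind. Appendix \ref{apB} gives the construction and proves the following theorem.

\begin{theorem}\label{th:ach}
Let $\lambda<\lambda_R=1/(\tau_S+\tau_Fx(s))$. There are finite $n_0$ and $T_0$, depending only on $\lambda$ and the round lengths, such that for every $n\ge n_0$ some protocol has $\overline T\le T_0$. The protocol sends no dummy packets. Its only feedback is the round boundaries and the addresses in the ACKs.
\end{theorem}

The constants are large, and we have not tried to optimize them.

\subsection{Loads With Linear Delay}\label{sec4-2}

Call a pair $0\le\theta\le w\le1$ \emph{admissible for $s$} if, for all $y\ge0$,
\begin{align}
\theta y+wy^2&\le s+e^y-1-y,\label{eq:ad1}\\
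(\theta-w)y+wy^2&\le e^y-1-y.\label{eq:ad2}
\end{align}
The next theorem says that sublinear delay costs at least $\theta\tau_F$ per packet in idle rounds and collisions. It is proved in Appendix \ref{apC}.

\begin{theorem}\label{th:con}
Let $(\theta,w)$ be admissible for $s$, and let $\lambda>\lambda_U:=1/(\tau_S+\theta\tau_F)$. Then there are $c>0$ and $n_1$ such that $\overline T_{\min}\ge cn$ for all $n\ge n_1$, even if all nodes learn the type of every round. The constants depend only on $\lambda$ and on positive lower bounds for $\lambda-\lambda_U$ and $\tau_I$.
\end{theorem}

We use three pairs, which are verified in Appendix \ref{apD}.

\begin{lemma}\label{le:pairs}
The following are admissible: (a) $(0.7,\,0.85)$ for $s=1$; (b) $(1/2,\,1/2)$ for $s\ge0.3$; (c) $\theta=w=\sqrt{4s^2+2s}-2s$ for every $s$.
\end{lemma}

For fast sensing the two theorems agree to leading order. Since $x(s)\le\sqrt{2s}$ and pair (c) has $\theta\ge\sqrt{2s}-2s$, they give
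\begin{equation}
1/\lambda^{\ast,C}=\tau+\sqrt{2\sigma}+O(\sigma),\qquad\sigma\to0 .
\end{equation}

\section{Sensing-Free Versus Sensing-Based Protocols}\label{sec5}

\subsection{Protocol-Independent Sensing Bounds}\label{sec5-1}

Under (\ref{eq:free}) and (\ref{eq:sense}), the rates of Replay are
\[
\lambda_R^A=\frac1{\tau+x_1},\qquad
\lambda_R^C=\frac1{\tau+\sigma+(1+\sigma)\,x\bigl(\frac\sigma{1+\sigma}\bigr)} .
\]

\begin{theorem}\label{th:main}
In the model of Section \ref{sec2}, fix $\tau\ge1$ and let $n\to\infty$.
\begin{enumerate}
\item[(i)] Without sensing,
\[
\frac1{\tau+x_1}\le\lambda^{\ast,A}\le\frac1{\tau+0.7}.
\]
\item[(ii)] If $\sigma\le0.15$, then $\lambda^{\ast,C}>\lambda^{\ast,A}$. For every $\lambda$ in the nonempty interval $\bigl(\frac1{\tau+0.7},\lambda_R^C\bigr)$,
\[
\overline T^C_{\min}=O(1),\qquad\overline T^A_{\min}=\Omega(n).
\]
\item[(iii)] If $\sigma>(2x_1-1)/3=0.43079\ldots$, then $\lambda^{\ast,C}<\lambda^{\ast,A}$. For every $\lambda$ in the nonempty interval $\bigl(\frac2{2\tau+1+3\sigma},\lambda_R^A\bigr)$,
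\[
\overline T^A_{\min}=O(1),\qquad\overline T^C_{\min}=\Omega(n).
\]
\item[(iv)] For every $\lambda<\lambda_R^A$,
\[
\limsup_{n\to\infty}\tilde\sigma^\ast\le\max\Bigl\{\frac37,\ \frac13\Bigl(\frac2\lambda-2\tau-1\Bigr)\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorems \ref{th:ach} and \ref{th:con} with Lemma \ref{le:pairs}(a).

For (ii), we have $s\le3/23<0.1305<e^{0.471}-1.471$, so $x(s)<0.471$. Hence $\sigma+(1+\sigma)x(s)<0.692$, and the interval is nonempty. Apply Theorem \ref{th:ach} with sensing and Theorem \ref{th:con} without it.

If $\sigma\ge3/7$, then $s\ge0.3$. By Lemma \ref{le:pairs}(b), Theorem \ref{th:con} applies to the sensing-based network with
\[
1/\lambda_U=\tau+\sigma+(1+\sigma)/2 .
\]
This exceeds $\tau+x_1$ exactly when $\sigma>(2x_1-1)/3$, a value larger than $3/7$. Together with Theorem \ref{th:ach} this gives (iii).

For (iv), take $\sigma_0$ larger than the stated maximum. For $\sigma\ge\sigma_0$, both $\lambda-\lambda_U$ and $\tau_I$ are bounded below by their positive values at $\sigma_0$. So for large $n$ we have $\overline T^C_{\min}\ge cn>T_0\ge\overline T^A_{\min}$ for all $\sigma\ge\sigma_0$ at once.
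\end{proof}

For example, let $\tau=1$ and $\sigma=e^{1/e}-1$, where Aloha and CSMA have the same maximum throughput. At every load between $0.4615$ and $0.4659$, no sensing-based protocol has sublinear delay, while sensing-free Replay has bounded delay. By (iv), at these loads $\tilde\sigma^\ast$ is strictly below $e^{1/e}-1$ for large $n$. The larger delay-optimal bounds reported in \cite{zd} concern Aloha and CSMA at loads where Aloha is stable. That ordering of the two bounds does not hold at all loads once the protocol is free.

\subsection{Case Study: Timing of 5G Small Data Transmission}\label{sec5-2}

We evaluate the bounds with the single-preamble parameters that \cite{zd} uses for 5G small data transmission. In the 2-step scheme, a failed and a successful attempt both take $6$ ms. In the 4-step scheme they take $2$ ms and $8$ ms. The sensing time proposed there is $0.5$ ms. Table \ref{tab1} lists the resulting rates. They refer to our model, in which every device follows all ACKs, and not to the standardized procedures.

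\begin{table}[t]
\centering
\caption{Rates in Packets per Second, With a Sensing Time of $0.5$ ms}
\label{tab1}
\begin{tabular}{|l|l|c|c|}
\hline
 & & 2-step & 4-step\\ \hline
Sensing-free & Aloha, (\ref{eq:aloha}) & 61.3 & 87.4\\
 & Replay & 77.7 & 97.2\\
 & Upper bound, pair (a) & 98.0 & 106.4\\ \hline
Sensing-based & CSMA, (\ref{eq:aloha}) & 108.6 & 97.7\\
 & Replay & 112.4 & 100.7\\
 & Upper bound, pair (c) & 121.4 & 106.7\\ \hline
\end{tabular}
\end{table}

For the 2-step scheme, $\sigma=1/12$ and Theorem \ref{th:main}(ii) applies. No sensing-free protocol can match the bounded-delay throughput that sensing provides, which supports the recommendation of \cite{zd}. For the 4-step scheme, $\sigma=1/4$ lies in the undecided range. There, Replay without sensing already comes within $1\%$ of the maximum throughput of CSMA.

\section{Conclusion}\label{sec6}

On a collision channel with addressed ACKs, repeating the slots in which each winner had collided gives bounded delay at every load below $0.4659$ packets per slot, without sensing. With a lower bound for arbitrary protocols, this decides the effect of mandatory sensing on the bounded-delay throughput for $\sigma\le0.15$ and for $\sigma>0.4308$. In both ranges there are loads at which the wrong choice increases the delay by a factor of order at least $n$.

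We have not determined $\lambda^{\ast,A}$, or the comparison for the remaining values of $\sigma$. Nor have we compared the two minimum delays at loads where both are bounded.

\appendices

\section{Proof of Proposition \ref{pr:batch}}\label{apA}

Here $\epsilon$ and the round lengths are fixed, and all estimates are uniform in $N$. We write ``w.h.p.'' for ``with probability $1-o(1)$''.

\subsubsection{The size process}

Call \emph{stage $R$} the rounds during which $R$ nodes are active. It ends with a success. The stages are $R=N,N-1,\ldots,R_\ast+1$, where
\[
R_\ast=N-\lceil(1-\epsilon)M\rceil=(\epsilon+o(1))M .
\]
Probes in stage $R$ use the probability $p_R=x/(M-N+R)$. Thus $Rp_R=x+o(1)$, uniformly over the stages.

Let $V_R$ be the number of groups of size one when the number of active nodes becomes $R$, so that $V_N=0$. Put $I_R=\mathbf 1\{V_R=0\}$. If $I_R=0$, then stage $R$ contains no probe, by Lemma \ref{le:cost}. If $I_R=1$, all pending replays fail, and probes follow until one has size one. At the success that ends the stage, let $A_R$ groups drop from size two to size one, and let $W_R$ groups be wasted. Then
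\begin{equation}
V_{R-1}=V_R+I_R-1+A_R-W_R .
\label{eq:V}
\end{equation}

By Lemma \ref{le:unif}, the size of a group evolves independently of everything else until it reaches one. We may therefore sample this part of its path in advance. For a group created in stage $r$, take a set $\Gamma\subseteq\{1,\ldots,r\}$ that contains each element independently with probability $p_r$. Its initial size is $|\Gamma|$. While its size is at least two, let it lose a member at the end of stage $R$ exactly when $R\in\Gamma$. Given the path so far and the current size $k$, this has the required probability $k/R$. The group then drops to size one in the stage indexed by the second smallest element of $\Gamma$. From then on, fresh coins of bias $1/R$ decide whether it is wasted. In particular, the conditional mean of $W_R$ is at most $V_R/R$.

For each $r$, sample independent sets $\Gamma$ up to the first singleton, and call this sequence \emph{bundle $r$}. It is used exactly when $I_r=1$. It is independent of the bundles and coins of the stages above $r$, which determine $I_r$. Its length is geometric with parameter $xe^{-x}+o(1)$.

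\subsubsection{Concentration}

Put $f(y)=y^2e^{-y}$. For $R_\ast<R\le r$, the expected number of sets in bundle $r$ with second smallest element $R$ is
\[
\frac{(R-1)p_r^2(1-p_r)^{R-2}}{rp_r(1-p_r)^{r-1}}=(1+o(1))\frac{e^x}{xR}\,f\Bigl(\frac{xR}r\Bigr).
\]
Accordingly, define
\begin{equation}
b_R=\frac{e^x}{xR}\sum_{r=R}^NI_r\,f\Bigl(\frac{xR}r\Bigr).
\label{eq:b}
\end{equation}
Note that $b_R\le xe^xR\sum_{r\ge R}r^{-2}\le2xe^x$.

Fix $R$. Then $\sum_{u\ge R}A_u=\sum_{r\ge R}I_r\xi_r$, where $\xi_r$ counts the sets in bundle $r$ whose second smallest element is at least $R$. In decreasing order of $r$, the terms $I_r(\xi_r-\E\xi_r)$ are martingale differences with bounded variances. By Chebyshev's inequality, their sum exceeds $M^{3/4}$ in absolute value with probability $O(M^{-1/2})$. Moreover,
\[
\sum_{r\ge R}I_r\E\xi_r=\sum_{u\ge R}b_u+o(M).
\]
Apply this on a grid of $O(M^{1/4})$ values of $R$ with spacing at most $M^{3/4}$. The sums of $A_u$ and of $b_u$ are monotone in $R$, and $b_u$ is bounded. So there is a deterministic $\delta=\delta(M)\to0$, with $\delta M\ge1$, such that w.h.p.
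\begin{equation}
\Bigl|\sum_{u\ge R}(A_u-b_u)\Bigr|\le\delta M\quad\text{for all }R.
\label{eq:E1}
\end{equation}
Next, $\sum_RW_R\mathbf 1\{V_R\le3\delta M\}$ has mean at most $3\delta MN/R_\ast=O(\delta M)$. By Markov's inequality, w.h.p.
\begin{equation}
\sum_RW_R\mathbf 1\{V_R\le3\delta M\}\le\sqrt\delta M .
\label{eq:E2}
\end{equation}

\subsubsection{Subcriticality}

Assume (\ref{eq:E1}) and (\ref{eq:E2}), and let $M$ be large. We show that $b_R\le1$ in every stage. First,
\begin{equation}
b_r\le1\text{ for all }r>R\quad\Longrightarrow\quad V_R\le3\delta M .
\label{eq:ripple}
\end{equation}
To see this, let $R'\ge R$ be the smallest index with $V_{R'}=0$. Then (\ref{eq:V}) and (\ref{eq:E1}) give
\[
V_R\le1+\sum_{R<r\le R'}(A_r-1)\le1+2\delta M .
\]

Second, we bound the increments of $Rb_R$. Write $y_r=xR/r$. Since $yf'(y)=(2-y)f(y)$ and $f''$ is bounded on $[0,\infty)$, Taylor's formula in (\ref{eq:b}) gives
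\begin{multline*}
(R-1)b_{R-1}-Rb_R\\
=xI_{R-1}+\frac{e^x}{xR}\sum_{r\ge R}I_rf(y_r)(y_r-2)+O(1/R).
\end{multline*}
Use $y-2\le(y-\frac12)^+-\frac32$ and $I_r\le1$. The middle term is then at most
\[
-\tfrac32b_R+\frac{e^x}{xR}\sum_{r\ge R}f(y_r)(y_r-\tfrac12)^+ .
\]
The last sum vanishes if $x\le1/2$. Otherwise, with its prefactor, it is a Riemann sum that differs by $O(1/R)$ from
\[
\int_{1/2}^xe^{x-y}(y-\tfrac12)\,dy=e^{x-1/2}-x-\tfrac12<0.266,
\]
where we used $x<1.15$. Hence $\Psi_R=R(b_R-0.9)$ satisfies
\begin{equation}
\Psi_{R-1}-\Psi_R\le1.15\,I_{R-1}-1.5\,b_R+1.17 .
\label{eq:drift}
\end{equation}

Suppose that some $b_R$ exceeds one, and let $R_0$ be the largest such index. Let $R_1$ be the smallest index above $R_0$ with $b_{R_1}\le0.9$. It exists because $b_N=x/N$. By (\ref{eq:ripple}), $V_R\le3\delta M$ for all $R\ge R_0$. Summing (\ref{eq:V}) and using (\ref{eq:E1}) and (\ref{eq:E2}), we obtain
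\[
\sum_{R_0<R\le R_1}I_R\le\sum_{R_0<R\le R_1}(1-b_R)+o(M).
\]
Replacing $I_R$ by $I_{R-1}$ changes the left side by at most one. Summing (\ref{eq:drift}) therefore gives
\[
\Psi_{R_0}-\Psi_{R_1}\le\sum_{R_0<R\le R_1}(2.32-2.65\,b_R)+o(M).
\]
Every term with $R<R_1$ has $b_R>0.9$ and is negative, so the right side is at most $o(M)$. The left side is at least $0.1R_\ast$, a contradiction.

Thus $b_R\le1$ throughout. By (\ref{eq:ripple}) and (\ref{eq:E2}), w.h.p.
\[
V_{R_\ast}+\sum_RW_R=o(M).
\]
This quantity never exceeds the total length of the bundles, whose second moment is $O(M^2)$. By the Cauchy--Schwarz inequality, its mean is $o(M)$ as well.

\subsubsection{Counting the groups}

An initially nonempty group delivers a packet, or is wasted, or is nonempty at the end. The expected number of groups with final size at least two is at most
\[
\sum_{r>R_\ast}\frac{(R_\ast p_r)^2/2}{rp_r(1-p_r)^{r-1}}\le(1+o(1))\frac{xe^x}2R_\ast\le2R_\ast .
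\]
So the expected number of initially nonempty groups is at most
\[
(1-\epsilon)M+2\epsilon M+o(M)=(1+\epsilon+o(1))M .
\]
Given the past, the size $k$ of a probe is binomial with parameters $R$ and $p_R$. By (\ref{eq:rate}),
\[
\E\,c(k)=(1/\lambda_R+o(1))\Pr\{k\ge1\}.
\]
Summing over the probes and applying Lemma \ref{le:cost} proves the proposition.\hfill$\square$

\section{Proof of Theorem \ref{th:ach}}\label{apB}

Choose $\epsilon\in(0,1/2)$ so small that
\begin{equation}
(1+\epsilon)/\lambda_R+1000\,\epsilon\,\tau_S<1/\lambda .
\label{eq:eps}
\end{equation}
Let $M$ be a large integer, and put $T_f=M/\lambda$, $S=\lceil1000\epsilon M\rceil$ and $n_0=M^3$. All estimates below are uniform in $n\ge n_0$.

\subsubsection{The protocol}

\emph{Frame $j$} consists of the packets that arrive in $((j-1)T_f,jT_f]$. \emph{Service $j$} starts at the first round boundary at which time $jT_f$ has been reached and service $j-1$ has ended. Between services all nodes are silent. Service $j$ runs Algorithm \ref{alg1} with fresh randomness, and then has $S$ \emph{clean-up rounds}. Each node with a packet in frame $j$ is active in this run, with one such packet. The packets of the frame that the run does not deliver are its \emph{leftovers}.

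The clean-up rounds are divided among levels $\ell\ge1$. Those of service $j$ belong to level $\ell$ if $j\equiv2^{\ell-1}\pmod{2^\ell}$. For $i\ge1$, the $i$-th \emph{block} of level $\ell$ consists of frames $(i-1)4^\ell+1,\ldots,i4^\ell$. Its \emph{window} consists of the level-$\ell$ rounds of services $(i+1)4^\ell+1,\ldots,(i+2)4^\ell$. A window has $2^\ell S$ rounds, and distinct windows are disjoint. For $\ell\ge2$, the window of a block begins after those of its four sub-blocks have ended.

Leftovers enter level $1$. A packet at level $\ell$ picks a uniform round in the window of its block and is sent there. If it is not delivered, it enters level $\ell+1$. A node with several packets in one round sends one of them.

For the analysis, say that a packet \emph{passes} a level only if no other entrant picks its round. A packet delivered without passing is kept as a fictitious entrant of the next level. The real entrants are then a subset of those counted, and a packet that passes has been delivered by the end of that window.

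\subsubsection{The services}

With probability $1-O(M^{-1/2})$, the size of a frame is within $M^{3/4}$ of $M$ and its packets are at distinct nodes. This follows from Chebyshev's inequality and the bound $M^2/(2n)$ on the probability of a repeated node. On this event Proposition \ref{pr:batch} applies. By Markov's inequality, the round limit is then reached with probability $O(M^{-1/4})$. The complementary event contributes $O(M^{3/4})$ to the expected duration, because of the round limit.

Let $B_j$ be the duration of the $j$-th run of Algorithm \ref{alg1}, plus $S\tau_S+\tau_I$. The $B_j$ are independent and identically distributed, and bounded by a constant $B_{\max}$ that does not depend on $n$. By (\ref{eq:eps}), $\E B_j\le T_f-1$ for large $M$. Define $u_1=0$ and
\[
u_{j+1}=(u_j+B_j-T_f)^+ .
\]
By induction, service $j$ ends by time $jT_f+u_j+B_j$. Kingman's bound for this recursion \cite{kingman} gives
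\[
\E u_j\le\frac{\operatorname{Var}B_1}{2(T_f-\E B_1)}\le B_{\max}^2 .
\]
Also $u_{j'}\le u_j+(j'-j)B_{\max}$ for $j'\ge j$. So a packet of frame $j$ that is delivered in service $j'$ has delay at most
\begin{equation}
u_j+(j'-j+1)(T_f+B_{\max}).
\label{eq:pd}
\end{equation}

\subsubsection{The leftovers}

Let $Y_0$ be the number of leftovers of a frame. For $\ell\ge1$, let $Y_\ell$ be the number of entrants of a level-$\ell$ block that do not pass. Put
\[
\alpha_\ell=\frac{320}{2^\ell S},\qquad\psi_\ell=\E e^{\alpha_\ell Y_\ell}-1 .
\]
With probability $1-o(1)$ we have $Y_0\le(\epsilon+o(1))M$. In all cases $Y_0$ is at most the frame size $P$, which is Poisson with mean $M$. Since $\alpha_0\le0.32/(\epsilon M)$, we have $\E e^{2\alpha_0P}=O(1)$. The Cauchy--Schwarz inequality gives $\psi_0\le e^{0.32}-1+o(1)$. Now fix $M$ so large that $\psi_0\le1$ and the estimates above hold.

The number $X$ of entrants of a level-$\ell$ block is a sum of four independent copies of $Y_{\ell-1}$. We claim that
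\begin{equation}
\E[e^{\alpha_\ell Y_\ell}-1\mid X]\le\tfrac1{64}\bigl(e^{2\alpha_\ell X}-1\bigr).
\label{eq:contract}
\end{equation}
Suppose that $X\le2^\ell S/64$, and let the entrants pick in turn. Each repeats an earlier pick with conditional probability at most $1/64$, and $Y_\ell$ is at most twice the number of repeats. Hence
\[
\E[e^{\alpha_\ell Y_\ell}\mid X]\le\bigl(\tfrac{63}{64}+\tfrac1{64}e^{2\alpha_\ell}\bigr)^X\le\tfrac{63}{64}+\tfrac1{64}e^{2\alpha_\ell X}
\]
by convexity. If instead $X>2^\ell S/64$, then $\alpha_\ell X>5$, and
\[
e^{\alpha_\ell Y_\ell}-1\le e^{\alpha_\ell X}-1\le e^{-5}\bigl(e^{2\alpha_\ell X}-1\bigr).
\]
This proves (\ref{eq:contract}).

Since $2\alpha_\ell=\alpha_{\ell-1}$, we get $\psi_\ell\le((1+\psi_{\ell-1})^4-1)/64$. This is at most $\psi_{\ell-1}/4$ when $\psi_{\ell-1}\le1$. Therefore $\psi_\ell\le4^{-\ell}$, and
\[
\E Y_\ell\le\psi_\ell/\alpha_\ell\le2^{-\ell}S/320 .
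\]

\subsubsection{The delay}

By symmetry among the frames of a block, the expected number of packets of frame $j$ that enter level $\ell$ is $\E Y_{\ell-1}/4^{\ell-1}$. A packet that passes level $\ell$ has $j'-j+1\le3\cdot4^\ell$. So the expected sum of $j'-j+1$ over the packets of frame $j$ is at most
\[
M+12\sum_{\ell\ge0}\E Y_\ell\le M+S .
\]
The variable $u_j$ is independent of frame $j$. By (\ref{eq:pd}), the expected total delay of the packets of a frame is at most
\[
MT_0:=MB_{\max}^2+(M+S)(T_f+B_{\max}).
\]
The integral $\int_0^tQ(u)\,du$ is at most the total delay of the first $\lceil t/T_f\rceil$ frames. As $\lambda T_f=M$, (\ref{eq:delay}) gives $\overline T\le T_0$.\hfill$\square$

\section{Proof of Theorem \ref{th:con}}\label{apC}

Fix a protocol and a time $t_0\ge0$. Put $H=\delta n$, where $\delta>0$ is small enough that $m=e^{\lambda\delta}-1\le1$. Consider the rounds that start in $(t_0,t_0+H]$. There are at most $H/\tau_I+1$ of them. Let $N_I$ and $N_F$ count the idle rounds and collisions among them, and let $N_S$ count the data packets that they deliver.

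Condition on the arrivals up to $t_0$ and on all random bits. Let $a_i$ be the set of arrival times at node $i$ in $(t_0,t_0+H]$. The $a_i$ are independent. Each has law $e^{-\lambda\delta}(\delta_\emptyset+\nu)$, where $\delta_\emptyset$ is the unit mass at the empty set and $\nu$ is a measure of total mass $m$ on nonempty sets. In each round, the action and the message of node $i$ are functions of $a_i$ and the public history. We include the type of every round in this history.

\subsubsection{An observer}

We introduce an observer, who does not affect the protocol. It sees the public history and \emph{exposes} some nodes, which means that it learns their $a_i$. The other nodes are \emph{hidden}, and initially all are. The observer follows two rules.
\begin{itemize}
\item Before a round, it repeatedly exposes the first hidden node that would transmit if its $a_i$ were empty. It stops as soon as at least two exposed nodes are about to transmit, or no such hidden node remains.
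\item After a success, it exposes the winner.
\end{itemize}
The first rule exposes at most two nodes with $a_i=\emptyset$ per round, since each of them transmits. After it has been applied, one of two cases holds. Either two exposed nodes transmit, and we call the round \emph{forced}. Or every hidden node would be silent if its $a_i$ were empty. In particular, a hidden winner has $a_i\neq\emptyset$.

For a hidden node $i$, let $\Omega_i$ be the set of nonempty values of $a_i$ with which $i$ would have been silent in all idle and successful rounds so far. For an exposed node put $\Omega_i=\emptyset$. A hidden node has $a_i\in\{\emptyset\}\cup\Omega_i$. We use the following property.

\smallskip
\noindent\emph{Insertion.} If $i$ is hidden and $a_i=\emptyset$, then replacing $a_i$ by any element of $\Omega_i$ leaves the observer's record so far unchanged.
\smallskip

This follows by induction on the rounds. The choice of nodes to expose depends only on the record. A forced round remains a collision. In any other round $i$ was silent, and after the replacement it transmits only if the round was already a collision.

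Let $X$ be the number of exposed nodes with $a_i\ne\emptyset$, and let
\[
Z=\sum_{i:\,a_i=\emptyset}\bigl(m-\nu(\Omega_i)\bigr).
\]
Both start at zero. Their final values satisfy
\begin{equation}
\E X\le\E Z .
\label{eq:balance}
\end{equation}
To prove this, fix $i$ and all $a_j$ with $j\ne i$. Let $\Omega_i^\circ$ be the final $\Omega_i$ in the run with $a_i=\emptyset$. By insertion, $i$ is never exposed if $a_i\in\Omega_i^\circ$. So $i$ is counted in $X$ with probability at most $e^{-\lambda\delta}(m-\nu(\Omega_i^\circ))$. This is exactly the expected contribution of $i$ to $Z$.

\subsubsection{One round}

For $y\ge0$ define
\[
\varphi_m(y)=\sum_{k\ge2}\frac1{k!}\prod_{l=1}^{k-1}(y-lm)^+ .
\]
As $m\downarrow0$, it increases to $\varphi_0(y)=(e^y-1-y)/y$, with $\varphi_0(0)=0$. By Dini's theorem,
\[
\eta:=2m+\max_{0\le y\le7}\bigl(\varphi_0(y)-\varphi_m(y)\bigr)\to0\quad\text{as }\delta\to0 .
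\]
We show that in each round the expected increase of
\[
U=(\theta-w)X+wZ-sN_I-N_F
\]
is at most $\eta$, where $N_I$ and $N_F$ are counted up to the present.

The exposures before the round increase $U$ by at most $2m$, because $\theta\le w\le1$. A forced round then decreases $U$. Consider a round that is not forced, and let $\Delta$ be the further change of $U$.

For hidden $i$, let $S_i\subseteq\Omega_i$ be the set of values with which $i$ transmits in this round. Condition on the record, and also on the identities and values of the hidden nodes with $a_i\in\Omega_i\setminus S_i$. Let $\mathcal H$ be the set of the other hidden nodes, and put $y=\sum_{i\in\mathcal H}\nu(S_i)$. Let $p_k$ be the conditional probability that exactly $k$ hidden nodes transmit.

The conditional law of $(a_i)_{i\in\mathcal H}$ is proportional to the product of the measures $\delta_\emptyset+\nu|_{S_i}$, restricted to the configurations that produce the record. By insertion, this set of configurations is closed under replacing an empty $a_i$ by an element of $S_i$. From a configuration with $k$ transmitters, such replacements have total mass at least $(y-km)^+$. A configuration with $k+1$ transmitters arises in at most $k+1$ ways. Hence $(k+1)p_{k+1}\ge(y-km)^+p_k$, and so
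\begin{equation}
p_1\ge yp_0,\qquad\sum_{k\ge2}p_k\ge\varphi_m(y)\,p_1 .
\label{eq:ratios}
\end{equation}

A collision leaves $X$ and $Z$ unchanged. Any other outcome increases $Z$ by at most $y$.

Suppose that one exposed node transmits. Then the round is a success if $k=0$ and a collision otherwise, and $X$ does not change. Thus $\E\Delta\le wyp_0-p_1\le0$.

Suppose that no exposed node transmits. Then $X$ increases by one exactly when $k=1$, and by (\ref{eq:ratios}),
\begin{equation}
\E\Delta\le p_0(wy-s)+p_1\bigl(\theta-w+wy-\varphi_m(y)\bigr).
\label{eq:Delta}
\end{equation}
If $y>7$, the first two terms of $\varphi_m$ give $\varphi_m(y)\ge(y^2-1)/6\ge y+1$. Then (\ref{eq:Delta}) is at most $yp_0-p_1\le0$. If $y\le7$, replace $\varphi_m$ by $\varphi_0$ at a cost of at most $\eta-2m$. The coefficient of $p_1$ is then nonpositive by (\ref{eq:ad2}), so we may replace $p_1$ by $yp_0$. This leaves
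\[
p_0\bigl(\theta y+wy^2-s-(e^y-1-y)\bigr),
\]
which is nonpositive by (\ref{eq:ad1}). The bound $\eta$ follows in all cases.

\subsubsection{The backlog}

Sum over the rounds, use (\ref{eq:balance}), and remove the conditioning. This gives
\begin{equation}
\theta\,\E X\le s\,\E N_I+\E N_F+\eta(H/\tau_I+1).
\label{eq:sum}
\end{equation}
Every winner is exposed, so
\[
N_S\le Q(t_0)+X+\sum_i(|a_i|-1)^+ .
\]
The last sum has mean at most $n(\lambda\delta)^2/2=\lambda^2\delta H/2$. The lengths of the rounds satisfy
\[
\tau_SN_S+\tau_F(sN_I+N_F)\le H+\tau_S .
\]
Combine these facts with (\ref{eq:sum}), and use $\theta\le1$ and $\lambda_U\tau_F\le\lambda_U\tau_S\le1$. The result is
\[
\E N_S\le\lambda_UH+1+\E Q(t_0)+\tfrac12\lambda^2\delta H+\eta(H/\tau_I+1).
\]
At most $N_S+1$ packets leave during $(t_0,t_0+H]$, and on average $\lambda H$ arrive. Therefore
\[
\E Q(t_0+H)\ge\Bigl(\lambda-\lambda_U-\frac{\lambda^2\delta}2-\frac\eta{\tau_I}\Bigr)\delta n-2-\eta .
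\]
The number $\eta$ depends only on $\lambda\delta$. So the bracket is bounded below by a positive constant for a $\delta$ that depends only on the quantities named in the theorem. Since $t_0$ was arbitrary, (\ref{eq:delay}) gives $\overline T\ge cn$ for all large $n$.\hfill$\square$

\section{Proof of Lemma \ref{le:pairs}}\label{apD}

(a) Inequality (\ref{eq:ad1}) says that $g(y)=e^y-1.7y-0.85y^2\ge0$. The derivative $g'$ is convex and is negative at $0$ and at $1$, so $g$ decreases on $[0,1]$. On $[1,\infty)$ we have $g''>1$. Moreover, $g(1.42)>0.009$ and $0<g'(1.42)<0.024$. Hence $g\ge0.009-0.024^2/2>0$.

For (\ref{eq:ad2}) it suffices that
\[
h(y)=0.35y-\frac{y^2}6-\frac{y^3}{24}-\frac{y^4}{120}\le0.15
\]
for $y\ge0$. Here $h''\le-1/3$, $h(0.77)<0.1488$ and $0<h'(0.77)<0.005$. Hence $h\le0.1488+1.5\cdot0.005^2<0.15$.

(b) Inequality (\ref{eq:ad2}) holds whenever $\theta=w\le1/2$. Inequality (\ref{eq:ad1}) says that $g(y)=s+e^y-1-1.5y-y^2/2\ge0$. This function is convex on $[0,\infty)$. For $s\ge0.3$ we have $g(0.86)>0.0033$ and $0<g'(0.86)<0.0032$. The tangent at $0.86$ gives $g\ge0.0033-0.86\cdot0.0032>0$.

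(c) Here $\theta<1/2$, so (\ref{eq:ad2}) holds. Also $\theta^2=4s(1/2-\theta)$, so the quadratic $(1/2-\theta)y^2-\theta y+s$ is nonnegative. With $e^y-1-y\ge y^2/2$, this gives (\ref{eq:ad1}).\hfill$\square$

\begin{thebibliography}{99}

\bibitem{abramson} N. Abramson, ``The ALOHA system: Another alternative for computer communications,'' in \emph{Proc. Fall Joint Comput. Conf.}, 1970.

\bibitem{kt} L. Kleinrock and F. A. Tobagi, ``Packet switching in radio channels: Part I,'' \emph{IEEE Trans. Commun.}, vol. 23, no. 12, 1975.

\bibitem{dai} L. Dai, ``Toward a coherent theory of CSMA and Aloha,'' \emph{IEEE Trans. Wireless Commun.}, vol. 12, no. 7, 2013.

\bibitem{gao} Y. Gao and L. Dai, ``Random access: Packet-based or connection-based?'' \emph{IEEE Trans. Wireless Commun.}, vol. 18, no. 5, 2019.

\bibitem{zd} X. Zhao and L. Dai, ``To sense or not to sense: A delay perspective,'' arXiv:2406.02999, 2024.

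\bibitem{gmps} L. A. Goldberg, P. D. MacKenzie, M. Paterson, and A. Srinivasan, ``Contention resolution with constant expected delay,'' \emph{J. ACM}, vol. 47, no. 6, 2000.

\bibitem{gl} L. A. Goldberg and J. Lapinskas, ``The instability of all backoff protocols,'' arXiv:2602.21315, 2026.

\bibitem{mb} N. Mehravari and T. Berger, ``Poisson multiple-access contention with binary feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 30, no. 5, 1984.

\bibitem{tb} B. S. Tsybakov and A. N. Beloyarov, ``Random multiple access in a channel with binary `success--no success' feedback,'' \emph{Probl. Inf. Transm.}, vol. 26, no. 3, pp. 245--260, 1990.

\bibitem{fht} S. G. Foss, B. Hajek, and A. M. Turlikov, ``Doubly randomized protocols for a random multiple access channel with `success--nonsuccess' feedback,'' \emph{Probl. Inf. Transm.}, vol. 52, no. 2, 2016.

\bibitem{bkkp} M. A. Bender, T. Kopelowitz, W. Kuszmaul, and S. Pettie, ``Contention resolution without collision detection,'' in \emph{Proc. ACM STOC}, 2020.

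\bibitem{cap} J. I. Capetanakis, ``Tree algorithms for packet broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 5, 1979.

\bibitem{gallager} R. G. Gallager, ``A perspective on multiaccess channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 2, 1985.

\bibitem{mh} J. Mosely and P. A. Humblet, ``A class of efficient contention resolution algorithms for multiple access channels,'' \emph{IEEE Trans. Commun.}, vol. 33, no. 2, 1985.

\bibitem{molle} M. L. Molle, ``On the capacity of infinite population multiple access protocols,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, no. 3, 1982.

\bibitem{mt} V. A. Mikhailov and B. S. Tsybakov, ``Upper bound for the capacity of a random multiple access system,'' \emph{Probl. Inf. Transm.}, vol. 17, no. 1, 1981.

\bibitem{tl} B. S. Tsybakov and N. B. Likhanov, ``Upper bound on the capacity of a random multiple-access system,'' \emph{Probl. Inf. Transm.}, vol. 23, no. 3, 1987.

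\bibitem{humblet} P. A. Humblet, ``Bounds on the utilization of Aloha-like multiple-access broadcast channels,'' MIT Laboratory for Information and Decision Systems, Tech. Rep., 1980.

\bibitem{ot} Y. Ouyang and D. Teneketzis, ``A common information-based multiple access protocol achieving full throughput and linear delay,'' arXiv:1506.08417, 2015.

\bibitem{luby} M. Luby, ``LT codes,'' in \emph{Proc. IEEE FOCS}, 2002.

\bibitem{liva} G. Liva, ``Graph-based analysis and optimization of contention resolution diversity slotted ALOHA,'' \emph{IEEE Trans. Commun.}, vol. 59, no. 2, 2011.

\bibitem{sp} \v{C}. Stefanovi\'c and P. Popovski, ``ALOHA random access that operates as a rateless code,'' \emph{IEEE Trans. Commun.}, vol. 61, no. 11, 2013.

\bibitem{kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol. 49, 1962.

\end{thebibliography}

\end{document}
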